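# Simulating the Markov Half-Space Depth: Lower Bounds and a Near-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how accurately the Markov depth of Fernández and Clémençon, built on the half-space depth in $\mathbb R^d$ with $d\ge2$, can be evaluated from $T$ simulated transitions. The path to be scored has $n\le T$ steps and is generated by the chain itself, so its transition depths are not bounded away from zero. For transition densities with an exponential envelope, the minimax error is $T^{-\min\{1/2,\ 2/(d+1)+1/n\}}$ up to logarithmic factors, uniformly in $n$. For fixed $n$, the rate $T^{-1/2}$ is attainable if and only if $(n-2)(d-3)<8$. For arbitrary densities and $n\ge3$, the minimax error has exact order $T^{-1/n}$, so the cost is exponential in the path length. Under the envelope condition, the existing plug-in algorithm needs $T\gg n^{(d+3)/2}$ to be uniformly consistent, whereas a multilevel algorithm reaches any given accuracy with a number of draws independent of $n$.

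## 1 Introduction

A statistical depth ranks observations from central to outlying. Fernández and Clémençon [8] carried this idea to the paths of a Markov chain with kernel $\Pi$. They score each state by its depth in the transition law issued from the preceding state, and take the geometric mean of these scores.

Two results support the use of this quantity. Their Theorem 3 shows that it is Lipschitz in the kernel, with a factor $1/\epsilon$, when all true and estimated transition depths exceed $\epsilon$. Their Algorithm 1 approximates it by simulating $M$ points per transition, at a cost that is linear in the path length $n$ for a given $M$.

We ask how far these two results can be improved for the half-space depth [17]. A path generated by the chain contains shallow transitions, and a geometric mean is sensitive to its smallest factor. We therefore drop the floor $\epsilon$ and consider all procedures that use $T$ draws from the kernel, allocated adaptively. For $d\ge2$ and $n\le T$, we prove the following.

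- Under an exponential envelope on the transition densities, the best error exponent is $\min\{1/2,\ 2/(d+1)+1/n\}$. In dimension four, the root-$T$ rate is lost from ten steps on. In dimension eleven, it is lost from three steps on.
- If the densities are unrestricted and $n\ge3$, every procedure needs $(c/\delta)^n$ draws in the worst case to reach error $\delta$.
- Under the envelope, the algorithm of [8] with empirical depths is uniformly consistent on long paths if and only if $M\gg n^{(d+1)/2}$. A different allocation of the draws removes the growth in $n$.

Earlier work on sampled half-space depth mostly concerns additive errors, through concentration bounds [5] or random directions [3]. Sequential Monte Carlo for depths that are expectations is studied in [11]. The exponent $2/(d+1)$ comes from the theory of random convex hulls and the *wet part* [1, 2, 4]. The link between a small depth and the number of draws needed to enclose a point is due to Hayakawa, Lyons and Oberhauser [12], and we use one of their inequalities. Our algorithm combines multilevel Monte Carlo [9] with random truncation [16] and adaptive inner sample sizes [10]. One lower bound uses moment matching, as in entropy estimation [13, 19]. We know of no earlier lower bound for the Markov depth.

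Section 2 sets up the problem. Section 3 states the lower bounds, and Section 4 gives the algorithms that match them. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Background and Preliminaries

Unless stated otherwise, $d\ge2$. We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $U_A$ for the uniform law on $A$, $|A|$ for its volume, and $\mathbb I\{\cdot\}$ for an indicator. Set
$$\gamma=\frac2{d+1},\qquad \rho=\min\Big\{\frac12,\ \gamma+\frac1n\Big\},\qquad \kappa=(n-2)(d-3).$$
The numbers $\gamma+1/n-1/2$ and $8-\kappa$ have the same sign. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameter $L$ below, unless a subscript shows a further dependence.

### 2.1 Half-Space Depth of Points and Paths

For a finite measure $P$ on $\mathbb R^d$, let
$$D_P(y)=\inf_{\|u\|=1}P(\mathcal H_{u,y}),\qquad \mathcal H_{u,y}=\{z:\langle u,z-y\rangle\ge0\}.$$
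This depth is affine invariant, its upper level sets are closed and convex, and $D_{P+Q}\ge D_P+D_Q$. If $P$ is a probability with a density, the infimum is attained and is at most $1/2$.

Let $\mathbf X=(X_0,\dots,X_n)$ be a path of a chain with kernel $\Pi$ and initial law $\nu$. Its Markov depth [8] is
$$D_\Pi(\mathbf X)=\prod_{i=1}^n a_i^{1/n},\qquad a_i=D_{\Pi_{X_{i-1}}}(X_i).$$
We call $\Pi$ *memoryless* if $\Pi_x=P$ for all $x$. In that case, the long-path limit in Proposition 1 of [8] is $D_\infty(\Pi)=\exp\int\log D_P\,dP$.

**Example 1 (Shallow transitions).** Let $\Pi_x=U_{\mathbb B}$. A point at distance $h$ from the sphere has depth of order $h^{(d+1)/2}$. Hence $\mathbb P(a_i\le t)\asymp t^\gamma$ for $t\le1/2$, and $\min_i a_i$ is typically of order $n^{-(d+1)/2}$.

### 2.2 Simulation Schemes

**Definition 1 (Minimax error).** A *scheme with budget $T$* observes $\mathbf X$. At most $T$ times, it selects a state $x$ and receives a fresh draw from $\Pi_x$. Its choices may be adaptive and randomized. It then outputs a number $\widehat D$. For a class $\mathcal K$ of kernels, set
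$$R_{n,T}(\mathcal K)=\inf_{\text{schemes}}\ \sup_{\Pi\in\mathcal K,\ \nu}\ \mathbb E\big|\widehat D-D_\Pi(\mathbf X)\big|.$$

The budget counts draws, and arithmetic is free. We consider two classes.

- $\mathcal K_{\rm ac}$ contains all kernels such that each $\Pi_x$ has a density.
- $\mathcal K_L$ contains all kernels such that each $\Pi_x$ lies in $\mathcal P_L$. Here $\mathcal P_L$ is the set of laws having an invertible affine image with density at most $Le^{-\|y\|}$.

The affine map may depend on $x$. No recurrence, mixing or continuity in $x$ is required. We assume throughout that $L$ exceeds a sufficiently large constant depending on $d$. Then $\mathcal K_L$ contains every model $X_{i+1}=m(X_i)+\sigma(X_i)\xi_i$ with standard Gaussian noise and invertible $\sigma$.

## 3 Lower Bounds for the Markov Depth

**Theorem 1 (Densities with an envelope).** *Let $T\ge2$ and $1\le n\le T$.*

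1. *We have $R_{n,T}(\mathcal K_L)\ge cT^{-1/2}$. If $\kappa=8$, then $R_{n,T}(\mathcal K_L)\ge cT^{-1/2}\log T$.*
2. *If $n\le T^\gamma$, then $R_{n,T}(\mathcal K_L)\ge cT^{-\gamma-1/n}$.*
3. *If $n>T^\gamma$, then $R_{n,T}(\mathcal K_L)\ge cT^{-\gamma}/\log^2T$.*

The exponent in (2) has a simple explanation. With probability about $nT^{-\gamma}$, one transition has depth about $1/T$. No scheme can determine this depth to better than a constant factor. The Markov depth is then of order $T^{-1/n}$, with a relative uncertainty of order $1/n$. The product of these three quantities is $T^{-\gamma-1/n}$.

Without an envelope, such transitions need not be rare.

**Theorem 2 (Arbitrary densities).** *For all $n\ge3$ and $T\ge1$,*
$$cT^{-1/n}\le R_{n,T}(\mathcal K_{\rm ac})\le CT^{-1/n},$$
*with constants depending only on $d$. The lower bound holds for densities supported in $\mathbb B$.*

An error of $\delta$ thus requires $T\ge(c/\delta)^n$, already in the plane.

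**Training trajectories.** All our lower bounds use memoryless kernels, for which $T$ simulated draws are equivalent to an independent training path with $T$ transitions. They therefore apply to every estimator $D_{\widehat\Pi}(\mathbf X)$ built from such a path, whatever the choice of $\widehat\Pi$.

## 4 Application to Depth Computation

For a point $y$ and i.i.d. draws $Y_1,Y_2,\dots$, define the *depth count*
$$N_m=\min_{\|u\|=1}\#\{k\le m:Y_k\in\mathcal H_{u,y}\}.$$
It is nondecreasing in $m$. We write $N_{i,m}$ when $y=X_i$ and the draws come from $\Pi_{X_{i-1}}$, independently for each $i$.

**The plug-in scheme.** Algorithm 1 of [8], run with the true kernel and empirical depths, uses $T=nM$ draws and returns
$$\widehat D_M=\prod_{i=1}^n(N_{i,M}/M)^{1/n}.$$
Let $r_{n,M}$ be its worst-case mean absolute error over $\mathcal K_L$.

**Proposition 1 (Plug-in scheme).**

1. *For fixed $n$, we have $r_{n,M}\le C_nM^{-\rho}$ if $\kappa\ne8$, and $r_{n,M}\le CM^{-1/2}\log^{3/2}(eM)$ if $\kappa=8$.*
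2. *As $n\to\infty$, we have $r_{n,M_n}\to0$ if and only if $M_n/n^{(d+1)/2}\to\infty$.*

On long paths, the plug-in scheme therefore needs $T\gg n^{(d+3)/2}$. The obstacle is that one zero count makes its output vanish.

**A multilevel scheme.** We add one to each count and double the sample sizes in rounds. Transitions are dropped at random, the deep ones sooner, and the remaining ones are reweighted. Put
$$Z_{ij}=\log\frac{N_{i,2^j}+1}{2^j},\qquad p_{ij}=\min\Big\{1,\ \frac{\lambda}{\sqrt{2^j(N_{i,2^{j-1}}+1)}}\Big\}.$$
Almost surely $N_{i,1}=0$ and $Z_{i0}=0$, so these initial values need no draw.

> **Algorithm 1 (Multilevel estimation of $D_\Pi(\mathbf X)$).**
>
> *Input:* the path, a budget $T$ and a parameter $\lambda>0$.
>
> Draw independent $V_1,\dots,V_n$, uniform on $(0,1)$. Set $I_0=\{1,\dots,n\}$ and $S=T_0=0$.
>
> For $j=1,\dots,J=\lfloor\log_2T\rfloor$:
> 1. Set $I_j=\{i\in I_{j-1}:V_i\le p_{ij}\}$ and $T_j=T_{j-1}+2^j\,\#I_j$.
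> 2. If $T_j>T$, leave the loop.
> 3. For each $i\in I_j$, extend the sample from $\Pi_{X_{i-1}}$ to $2^j$ points, and add $(Z_{ij}-Z_{i,j-1})/(np_{ij})$ to $S$.
>
> *Output:* $\widehat D=\min\{1,e^S\}$.

The algorithm never exceeds its budget.

**Theorem 3 (Multilevel scheme).** *There is $c_0=c_0(d,L)>0$ such that the following hold for all $T\ge2$, all $\Pi\in\mathcal K_L$ and all $\nu$.*

1. *If $d\ge4$, $n\ge20(d+1)$ and $\lambda=c_0T^{1/2+\gamma}/n$, then $\mathbb E|\widehat D-D_\Pi(\mathbf X)|\le CT^{-\gamma-1/n}$.*
2. *If $d\le3$, $n\ge1$ and $\lambda=c_0T/(n\log^2T)$, then $\mathbb E|\widehat D-D_\Pi(\mathbf X)|\le CT^{-1/2}\log^3T$.*

For $d=1$, assertion (2) holds on the whole class $\mathcal K_{\rm ac}$, as noted at the end of the proof. The exponential cost in Theorem 2 therefore begins exactly in dimension two.

For $d\ge4$ and $n<20(d+1)$, we use the plug-in scheme with $M=\lfloor T/n\rfloor$. Theorems 1 and 3 and Proposition 1 then give the following.

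**Corollary 1 (Minimax rates).** *Let $T\ge2$ and $1\le n\le T$. With constants independent of $n$,*
$$cT^{-\rho}/\log^2T\ \le\ R_{n,T}(\mathcal K_L)\ \le\ CT^{-\rho}\log^3T.$$
*Both logarithms can be removed if $d\ge4$, $\kappa\ne8$ and $n\le T^\gamma$. For fixed $n$, we have $R_{n,T}(\mathcal K_L)=O(T^{-1/2})$ if and only if $(n-2)(d-3)<8$.*

| Dimension $d$ | 2, 3 | 4 | 5 | 6 | 7 to 10 | $\ge11$ |
|---|---|---|---|---|---|---|
| Fixed lengths with a root-$T$ rate | all | $n\le9$ | $n\le5$ | $n\le4$ | $n\le3$ | $n\le2$ |

The proofs also cover the long-path limit.

**Corollary 2 (Limit depth).** *Let $d\ge4$. Over memoryless kernels in $\mathcal K_L$, the minimax mean absolute error for estimating $D_\infty(\Pi)$ from $T$ observed transitions lies between $cT^{-\gamma}/\log^2T$ and $CT^{-\gamma}$, for all large $T$.*

## 5 Concluding Remarks and Perspectives

For the half-space depth, the root-$T$ accuracy available above a fixed floor $\epsilon$ does not extend to typical paths once $(n-2)(d-3)\ge8$. On the other hand, under an envelope condition the number of draws need not grow with the path length.

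Logarithmic gaps remain in three cases:

- the four pairs $(n,d)=(10,4),(6,5),(4,7),(3,11)$;
- lengths $n>T^\gamma$ when $d\ge4$;
- growing lengths when $d\le3$.

Theorem 1 does not treat $n>T$, although Theorem 3 does. We have not studied the dependence of the constants on $d$, the arithmetic cost of the depth counts, or other base depths.

# Appendix

Section A1 contains the probabilistic estimates, Section A2 the constructions for the lower bounds, and Section A3 the proofs of the main results. We abbreviate $G=D_\Pi(\mathbf X)$.

## A1 Small Depths and Depth Counts

The first lemma is a version of the classical wet-part bound [2, 4].

**Lemma 1.** *Let $P\in\mathcal P_L$, $Y\sim P$ and $a=D_P(Y)$. Then $\mathbb P(a\le t)\le Ct^\gamma$ for all $t>0$. In particular, $\mathbb E\log^2a\le C$. For $m\ge1$, $\mu=ma$, $p\ge0$ and $s>0$,*
$$\mathbb E\,\frac{\log^p(e+\mu+1/\mu)}{(1+\mu)^s}\le C_{p,s}\begin{cases}m^{-\gamma}&\text{if }s>\gamma,\\ m^{-s}\log^{p+1}(em)&\text{if }s\le\gamma.\end{cases}\tag{1}$$

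*Proof.* By affine invariance, assume that the density is at most $Le^{-\|y\|}$. Tile $\mathbb R^d$ by closed unit cubes $Q$, and let $L_Q=\sup_{y\in Q}Le^{-\|y\|}$. Since $\sum_QL_Q^{1-\gamma}\le C$, it suffices to prove that
$$P(Q\setminus F)\le CL_Q^{1-\gamma}t^\gamma,\qquad\text{where } F=\{y\in Q:D_P(y)\ge t\}.$$
This is clear if $t\ge L_Q$, so let $t<L_Q$.

Let $A\subset Q$ be compact and convex with $P(A)>0$. The centerpoint theorem [15], applied to the restriction of $P$ to $A$, gives a point of $A$ with depth at least $P(A)/(d+1)$. Hence $P(A)\le(d+1)t$ whenever $A\cap F=\emptyset$. If $F$ is empty, take $A=Q$ to conclude.

Otherwise, put $h=(t/L_Q)^\gamma$. By Dudley's theorem [7], the compact convex set $F$ is contained in an intersection $F'$ of at most $Ch^{-(d-1)/2}$ closed half-spaces, with $F'$ within Hausdorff distance $h$ of $F$. Steiner's formula gives $|F'\setminus F|\le Ch$. By the previous paragraph and inner approximation, each complementary open half-space meets $Q$ in mass at most $(d+1)t$. Thus
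$$P(Q\setminus F)\le CL_Qh+Cth^{-(d-1)/2}\le CL_Q^{1-\gamma}t^\gamma.$$

For (1), split the expectation over the events $\{2^{k-1}<\mu\le2^k\}$, with $k\in\mathbb Z$ and $2^k\le m$. The $k$-th term is at most $C_{p,s}m^{-\gamma}2^{k\gamma}(1+2^k)^{-s}(1+|k|)^p$. Summing gives both cases. ∎

**Lemma 2.** *Let $P$ have a density, let $y$ be a point with $a=D_P(y)>0$, and let $N_m$ be its depth count. Put $\mu=ma$ and $\omega(\mu)=\sqrt{\log(e+\mu)/(1+\mu)}$. With constants depending only on $d$:*

1. *Almost surely, $N_m\le m/2$ and $N_m$ is at most a $\mathrm{Bin}(m,a)$ variable.*
2. *$\mathbb P(N_m\le\mu-v)\le C(1+\mu)^de^{-v^2/(2\mu)}$ for $v\ge0$.*
3. *Each of $\big\|\frac{N_m-\mu}{1+\mu}\big\|_4$, $\big\|\log\frac{N_m+1}{\mu+1}\big\|_4$ and $\mathbb E|N_m/\mu-1|$ is at most $C\omega(\mu)$.*
4. *$\mathbb E|N_m/\mu-1|\le C\sqrt{\log(1/a)/\mu}$.*

*Proof.* (1) Count the points on the two sides of a fixed hyperplane through $y$. Then count those in a half-space attaining $a$.

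(2) Let $q_r=\mathbb P(y\notin\mathrm{conv}(Y_1,\dots,Y_r))$. Proposition 10 of [12] states that, for a law with a density,
$$q_r\le\frac{r(1-a)}{r-d}\,q_{r-1}\qquad(r\ge d+1).$$
With $r_0=\lceil2d/a\rceil$, this gives $q_r\le(1-a)^{r-r_0}\binom rd/\binom{r_0}d$ for $r\ge r_0$. Since $r_0-d\ge d/a$ and $(1-a)^{-r_0}\le e^{4d+1}$, we obtain $q_r\le C(1+ra)^d(1-a)^r$ for all $r\ge0$.

We now thin the sample, as in [6], keeping each point independently with probability $p$. If all $N_m$ points of a minimizing half-space are discarded, then $y$ lies outside the hull of the kept points. With $R\sim\mathrm{Bin}(m,p)$, it follows that
$$\mathbb E(1-p)^{N_m}\le\mathbb Eq_R\le C(1+\mu)^de^{-p\mu}.$$
Take $1-p=e^{-v/\mu}$, so that $p\ge v/\mu-v^2/(2\mu^2)$, and apply Markov's inequality.

(3) Integrating (2) gives $\|(\mu-N_m)_+\|_4\le C\sqrt{\mu\log(e+\mu)}$. Part (1) gives $\|(N_m-\mu)_+\|_4\le C\sqrt{1+\mu}$. This proves the first bound. The third follows from it when $\mu\ge1$, and from $\mathbb EN_m\le\mu$ otherwise.

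On $\{N_m\ge\mu/2\}$, the logarithm in the second bound is at most $2|N_m-\mu|/(1+\mu)$ in absolute value. On the complement it is at most $\log(1+\mu)$, and this event has probability at most $C(1+\mu)^de^{-\mu/8}$.

(4) We use the main theorem of [14]. For a class of VC dimension $V$ and $\alpha,\delta\in(0,1)$, if $m\ge C\alpha^{-2}a^{-1}(V\log(1/a)+\log(1/\delta))$, then with probability at least $1-\delta$ the empirical measure satisfies
$$|P_m(H)-P(H)|\le\alpha\big(P_m(H)+P(H)+a\big)$$
for all $H$ in the class. For half-spaces through $y$, this implies $P_m(H)\ge(1-3\alpha)a$. Hence $\mathbb P(1-N_m/\mu>3\alpha)\le a^{-C}e^{-c\alpha^2\mu}$. Integrate this tail bound, capped at one. Then use $\mathbb E|N_m/\mu-1|\le2\mathbb E(1-N_m/\mu)_+$, which holds because $\mathbb EN_m\le\mu$. ∎

## A2 Two Constructions

**Cylinders near the sphere.** For $0<r\le1/4$, choose a maximal set of unit vectors with mutual distances greater than $6r$. To each such vector $u$, attach the cylinder
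$$B=\{su+z:\ 1-2r^2\le s\le1-r^2,\ z\perp u,\ \|z\|\le r\}.$$
We call $t=r^{d+1}$ its *scale*. Let $B^*$ be $B$ shrunk by a factor two about its center. For $y\ne0$, write $H_y=\mathcal H_{y/\|y\|,y}$.

**Lemma 3.**

1. *The number of cylinders of scale $t$ is of order $t^{\gamma-1}$, and each has volume of order $t$.*
2. *They lie in the shell $1-4r^2<\|y\|^2\le1-r^2/2$. The cylinders obtained for $r=4^{-l}$, $l\ge1$, are pairwise disjoint.*
3. *If $y\in B$, then $|H_y\cap\mathbb B|\le Ct$, and $H_y$ misses $\frac12\mathbb B$ and all other cylinders of scale $t$.*
4. *If $y\in B^*$, then $D_{U_B}(y)\ge2^{-d-1}$.*

*Proof.* Part (1) is the usual packing bound, since $r^{1-d}=t^{\gamma-1}$. For $y\in B$, we have $(1-2r^2)^2\le\|y\|^2\le1-r^2+r^4$ and $\|y-u\|\le2r$. This gives (2).

If $z\in H_y\cap\mathbb B$, then $\|z-y\|^2\le1-\|y\|^2\le4r^2$, so $\|z-u\|\le4r$. This cap has height at most $2r^2$, and (3) follows. If $y\in B^*$, the translate of $B^*$ centered at $y$ lies in $B$ and is symmetric about $y$. This gives (4). ∎

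**Matching moments.** The next lemma is an explicit variant of the priors used in [13, 19]. We need the gap to be an arbitrarily large multiple of the mean.

**Lemma 4.** *Let $0<\eta<1$ and $k\ge1$. There are finitely valued random variables $\Theta_0,\Theta_1\in[0,k^2+1]$, with mean $\eta$ and equal moments up to order $k+1$, such that*
$$\mathbb E\,\Theta_1\log\Theta_1-\mathbb E\,\Theta_0\log\Theta_0\ge\eta\big(c\log(1/\eta)-C\big),$$
*where $c$ and $C$ are absolute constants.*

*Proof.* For $0\le j\le k$, let $x_j=j^2+1$ and $\ell_j=\prod_{i\ne j}(x_i-\eta)/(x_i-x_j)$. Lagrange interpolation gives $\sum_j\ell_jx_j^q=\eta^q$ for $0\le q\le k$.

We have $\prod_ix_i\le4(k!)^2$. The product $\prod_{i\ne j}|i^2-j^2|$ equals $(k!)^2$ for $j=0$, and equals $(k-j)!(k+j)!/2\ge(k!)^2/2$ for $j\ge1$. Hence $|\ell_j|\le8/x_j$, and
$$A:=\sum_j\ell_j^+=1+\sum_j\ell_j^-\in[1,17].$$
The probability measures
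$$\sigma_1=\frac1A\sum_j\ell_j^+\delta_{x_j},\qquad \sigma_0=\frac1A\Big(\delta_\eta+\sum_j\ell_j^-\delta_{x_j}\Big)$$
have equal moments up to order $k$. Give $\Theta_h$ the law $(\eta/x)\sigma_h(dx)$, with the remaining mass at $0$. The moment conditions follow. The gap equals $(\eta/A)\big(\log(1/\eta)+\sum_j\ell_j\log x_j\big)$, and the last sum is bounded by an absolute constant. ∎

## A3 Technical Proofs

In the lower bounds, we take $X_0=0$ and $\Pi_x=P$. A scheme is then a randomized function of $n+T$ i.i.d. draws from $P$, of which the first $n$ form the path. We may assume that $\widehat D\in[0,1]$. If two laws $P,P'$ give data densities $f,f'$ and targets $G,G'$, the triangle inequality gives, for any event $A$ determined by the data,
$$\mathbb E\big[|\widehat D-G|;A\big]+\mathbb E'\big[|\widehat D-G'|;A\big]\ge\int_A|G-G'|\min(f,f').\tag{2}$$
We write $U_0$ for the uniform law on a fixed cube $[-b,b]^d\subset\frac12\mathbb B$.

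### Proof of Theorem 1

All laws below are supported in $\mathbb B$, with densities bounded by a constant depending only on $d$. They therefore lie in $\mathcal P_L$. There are at most $2T$ observations.

**Step 1: the bound $T^{-1/2}$.** Let $P=U_{\mathbb B}$, $Q=U_{\mathbb B/2}$ and $P'=(1-s)P+sQ$, with $s=c_1T^{-1/2}$. We have $D_P(y)=P(H_y)\ge Q(H_y)$, and $Q(H_y)=0$ when $\|y\|>1/2$. Thus $D_{P'}\le D_P$ everywhere, and $D_{P'}\le(1-s)D_P$ outside $\frac12\mathbb B$.

Under $P$, Markov's inequality shows that at least half of $X_1,\dots,X_n$ lie outside $\frac12\mathbb B$ with probability at least $1/2$. By Lemma 1, $G\ge c$ with probability at least $3/4$. Hence $G-G'\ge cs$ on an event of probability at least $1/4$.

Since $\chi^2(P',P)\le2^ds^2$, the two data laws are within total variation $1/8$ when $c_1$ is small. Inequality (2) gives the bound. The other bounds follow from it for bounded $T$, so we now take $T$ large.

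**Step 2: perturbations at many scales.** We adapt Assouad's method (see [18]) to a target that depends on the path. Take all cylinders with $r=4^{-l}$, $l\ge1$, whose scale satisfies
$$t\ge1/T\quad\text{and}\quad t^\gamma\le c_2/n.\tag{3}$$
Let $\mathcal W$ be their union. For a cylinder $B$ of scale $t_B$, put $s_B=c_1\sqrt{t_B/T}\le t_B$. Here $c_1,c_2\le1$ are small constants. For a binary vector $\sigma=(\sigma_B)$, define
$$P_\sigma=\Big(1-\sum_B\sigma_Bs_B\Big)U_{\mathbb B}+\sum_B\sigma_Bs_BU_B.$$
Lemma 3 gives $\sum_Bt_B\le C|\mathcal W|\le Cc_2/n$. For small $c_2$, we therefore have $\sum_Bs_B\le1/4$ and $P_\sigma(\mathcal W)\le1/(2n)$. Also $\frac12U_{\mathbb B}\le P_\sigma\le CU_{\mathbb B}$.

Let $A_{i,B}$ be the event that
$$X_i\in B^*,\qquad X_k\notin\mathcal W\ \text{ for all }k\ne i,\qquad \sum_{k\ne i}\log\frac1{D_{U_{\mathbb B}}(X_k)}\le C_0n,$$
where the indices range over $1,\dots,n$. These events are pairwise disjoint and do not depend on $\sigma$. By Lemma 1, for large $C_0$ the last two conditions hold together with probability at least $1/4$ under every $P_\sigma$.

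Fix $B$, and write $t=t_B$ and $s=s_B$. Let $P=P_\sigma$ with $\sigma_B=0$, and let $P'$ be obtained by setting $\sigma_B=1$. Then
$$P'=P+s(U_B-U_{\mathbb B})\ge(1-2s)P+sU_B,$$
so $D_{P'}\ge(1-2s)D_P+sD_{U_B}$. On $B^*$, Lemma 3 gives $ct\le D_P\le Ct$ and $D_{U_B}\ge c$. Hence, on $A_{i,B}$,
$$G\ge ct^{1/n},\qquad G'\ge(1-2s)(1+cs/t)^{1/n}G.$$
It follows that $\log(G'/G)\ge cs/(nt)-4s$, with $c$ independent of $c_1$ and $c_2$. By (3), $nt\le c_2$. For small $c_2$, we conclude that
$$G'-G\ge c\,t^{1/n}\frac{s}{nt}\quad\text{on }A_{i,B}.$$

Next, $\chi^2(P',P)\le Cs^2/t=Cc_1^2/T$. For small $c_1$, the two laws of the observations other than $X_i$ are within total variation $1/8$. Since $P'\ge P$ on $B$,
$$\int_{A_{i,B}}\min(f,f')\ge P(B^*)\Big(\frac14-\frac18\Big)\ge ct.$$
Apply (2) on $A_{i,B}$, average over $\sigma$, and sum over $i$ and $B$. We obtain
$$R_{n,T}(\mathcal K_L)\ge c\sum_Bs_Bt_B^{1/n}\ge cT^{-1/2}\sum_tt^{\gamma+1/n-1/2},\tag{4}$$
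where the last sum runs over the scales satisfying (3).

If $\kappa=8$, then $n\le10$, every term of this sum equals one, and there are at least $c\log T$ terms. This completes assertion (1).

If $n\le c_3T^\gamma$ with $c_3$ small, some scale in (3) has order $1/T$, and (4) gives $cT^{-\gamma-1/n}$. Since $R_{n,T}$ is nonincreasing in $T$, multiplying $T$ by a constant extends this to $n\le T^\gamma$. This proves assertion (2).

The same monotonicity, with budget $\lceil n^{1/\gamma}\rceil$, gives
$$R_{n,T}(\mathcal K_L)\ge c/n\qquad\text{for }n>T^\gamma.\tag{5}$$

**Step 3: long paths.** Let $B_1,\dots,B_K$ be the cylinders of scale $1/T$, so that $K\asymp T^{1-\gamma}$. Put
$$k=\lceil3\log T\rceil,\qquad\tau=\frac1{T(k^2+1)},\qquad w=K\tau\asymp\frac{T^{-\gamma}}{\log^2T}.$$
Under hypothesis $h\in\{0,1\}$, draw $\theta_1,\dots,\theta_K$ independently with the law of $\Theta_h$ in Lemma 4. Set
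$$P_\theta=\tau\sum_l\theta_lU_{B_l}+\Big(1-\tau\sum_l\theta_l\Big)U_0.$$
Each $\tau\theta_l$ is at most $1/T$, so the density is bounded. For large $T$, we have $P_\theta\ge U_0/2$. Write $\mathbb E_h$ for expectation under hypothesis $h$.

*The two hypotheses are close.* A draw from $P_\theta$ can be generated as follows. Select each label $l\le K$ with probability $1/T$, and no label with the remaining probability. Given label $l$, draw from $U_{B_l}$ with probability $\theta_l/(k^2+1)$. In all other cases, draw from $U_0$.

Given the labels, the law of the data is a polynomial in $\theta$. Its degree in $\theta_l$ is at most the number of occurrences of label $l$. If all these numbers are at most $k$, the polynomial has the same mean under both hypotheses. The total variation distance between the two data laws is therefore at most
$$K\,\mathbb P\big(\mathrm{Bin}(2T,1/T)>k\big)\le Ke^{2(e-1)-k}\le CT^{-2}.\tag{6}$$

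*Expansion of the mean log-depth.* Let $\Phi(\theta)=\int\log D_{P_\theta}\,dP_\theta$. Let $\bar P=P_{(\eta,\dots,\eta)}$, and put
$$\bar\Phi=\int\log D_{\bar P}\,dU_0\in[-C,0],\qquad\Delta=\sup_H|P_\theta(H)-\bar P(H)|,$$
where $H$ ranges over half-spaces.

On $B_l$, Lemma 3(3) and superadditivity give $\tau\theta_lD_{U_{B_l}}\le D_{P_\theta}\le\tau\theta_l$. All cylinders are affinely equivalent. By Lemma 1, $B_l$ therefore contributes $\tau\theta_l\log(\tau\theta_l)+O(\tau\theta_l)$ to $\Phi(\theta)$.

On the cube, $D_{P_\theta}$ and $D_{\bar P}$ are both at least $D_{U_0}/2$, and they differ by at most $\Delta$. Their logarithms differ by at most
$$\log(1+2\Delta/D_{U_0})\le C(\Delta/D_{U_0})^{9/10}.$$
The largest axis-parallel box centered at $y$ inside the cube shows that $D_{U_0}(y)\ge\frac12\prod_j(1-|y_j|/b)$. Hence $D_{U_0}^{-9/10}$ is $U_0$-integrable. Altogether,
$$\Phi(\theta)-\bar\Phi=\sum_l\tau\theta_l\log(\tau\theta_l)+O\Big(\tau\sum_l\theta_l+\Delta^{9/10}\Big),\tag{7}$$
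with a constant that does not depend on $\eta$.

To bound $\Delta$, take points $\xi_l\sim U_{B_l}$ independent of $\theta$. Jensen's inequality gives
$$\mathbb E_h\Delta\le\mathbb E_h\sup_H\Big|\sum_l\tau(\theta_l-\eta)\mathbb I\{\xi_l\in H\}\Big|\le\frac{C\sqrt{K\log K}}T.$$
The last step uses Hoeffding's maximal inequality. Given the $\xi_l$, the summands are independent, centered and bounded by $1/T$, and half-spaces cut out at most $(K+1)^{d+1}$ subsets. Since $\gamma\le2/3$, we have $\frac9{20}(1+\gamma)>\gamma$. Hence $\mathbb E_h\Delta^{9/10}=o(w)$.

*The targets are separated.* Take expectations in (7). The terms in $\log\tau$ cancel because the means agree, and Lemma 4 gives
$$\mathbb E_1\Phi-\mathbb E_0\Phi\ge w\eta\big(c\log(1/\eta)-C\big)-o(w).$$
Fix $\eta$ small enough that this is at least $\eta w$ for large $T$.

Since $\Delta\le K/T$, equation (7) also gives $|\Phi-\bar\Phi|\le CT^{-9\gamma/10}$ for every $\theta$. Thus $e^\Phi=e^{\bar\Phi}(1+\Phi-\bar\Phi)+o(w)$ uniformly, and
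$$\mathbb E_1e^\Phi-\mathbb E_0e^\Phi\ge cw.\tag{8}$$

Finally, $\mathbb E[G\mid\theta]=(\int D_{P_\theta}^{1/n}dP_\theta)^n$ lies between $e^\Phi$ and $e^{\Phi+C/n}$. The lower bound is Jensen's inequality. The upper bound follows from Lemma 1 and from $e^x\le1+x+x^2/2$ for $x\le0$. With (6) and (8), this gives
$$\mathbb E_0|\widehat D-G|+\mathbb E_1|\widehat D-G|\ge\mathbb E_1G-\mathbb E_0G-|\mathbb E_1\widehat D-\mathbb E_0\widehat D|\ge cw-\frac Cn-\frac C{T^2}.$$
This proves assertion (3) when $n\ge C_1/w$, for a large constant $C_1$. For $T^\gamma<n<C_1/w$, use (5). ∎

### Proof of Theorem 2

**Lower bound.** Choose a scale small enough to provide $T$ cylinders. Give each of them mass $\tau=1/(2nT)$, and put the remaining mass on $U_0$. For a large integer $m$, define the layers $\Lambda_q=\{y:q/m\le\|y\|<(q+1)/m\}$ for $0\le q<m$.

Independently for each cylinder $B$, toss a fair coin to declare it *thick* or *thin*. A thick cylinder carries the law $U_B$. A thin one carries $U_B(\cdot\mid\Lambda_q)$, where $q$ is drawn with probability $U_B(\Lambda_q)$. Every resulting law $P$ has a density supported in $\mathbb B$. After averaging over $q$, a single observation in $B$ has law $U_B$ in both cases.

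Let $A_{i,B}$ be the event that the following three conditions hold:

- $X_i\in B^*$;
- the other path points lie in the cube, and $\sum_{k\ne i}\log(1/D_{U_0}(X_k))\le C_0n$;
- none of the $T$ simulated draws falls in $B$.

These $nT$ events are disjoint. On $A_{i,B}$, exactly one observation lies in $B$. The law of the data restricted to $A_{i,B}$ is therefore the same whether $B$ is thick or thin. For large $C_0$, its total mass is at least $2^{-d}\tau\cdot\frac14\cdot\frac12$. Consequently,
$$\mathbb E\big[|\widehat D-G|;A_{i,B}\big]\ge\tfrac12\Big(\mathbb E[G;A_{i,B}\mid B\text{ thick}]-\mathbb E[G;A_{i,B}\mid B\text{ thin}]\Big).$$

If $B$ is thick, Lemma 3(4) gives $G\ge c\tau^{1/n}\ge cT^{-1/n}$ on $A_{i,B}$.

If $B$ is thin with layer $\Lambda_q$, let $y\in B\cap\Lambda_q$. By Lemma 3(3), all the mass of $H_y$ lies in $H_y\cap B\cap\Lambda_q$. This set is contained in a cap of height at most $1/m$, so its volume is at most $Cm^{-(d+1)/2}$. Summing over the layers of positive mass,
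$$\mathbb E[D_P(X_i)\mid X_i\in B,\ B\text{ thin}]\le\sum_qU_B(\Lambda_q)\frac{Cm^{-(d+1)/2}}{|B|\,U_B(\Lambda_q)}\le\frac{Cm^{(1-d)/2}}{|B|}.$$
This tends to zero as $m\to\infty$. Since $G\le D_P(X_i)^{1/n}$, the thin term also tends to zero. For large $m$, each event thus contributes at least $c\tau T^{-1/n}$. Summing over the $nT$ events proves the lower bound.

**Upper bound.** If $n>T$, then $T^{-1/n}\ge c$ and there is nothing to prove. Otherwise, use the plug-in scheme with $M=\lfloor T/n\rfloor$. Condition on the path and let $a=\min_ia_i$. If $a=0$, then $\widehat D_M=G=0$ almost surely.

If $a>0$, independence and Jensen's inequality give $\mathbb E\widehat D_M\le G\le a^{1/n}$. Using Lemma 2(3) and $\omega(\mu)\le C\mu^{-1/3}$, we get
$$\begin{aligned}\mathbb E|\widehat D_M-G|&\le2G\,\mathbb E(1-\widehat D_M/G)_+\\&\le2a^{1/n}\min\Big\{1,\ \sum_i\mathbb E\Big(1-\frac{N_{i,M}}{Ma_i}\Big)_+\Big\}\\&\le2a^{1/n}\min\{1,\ Cn(Ma)^{-1/3}\}.\end{aligned}$$
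For $n\ge3$, we have $\min\{1,x\}\le x^{3/n}$. The error is therefore at most $2(Cn)^{3/n}M^{-1/n}\le CT^{-1/n}$. ∎

### Proof of Proposition 1

(1) Put $\mu_i=Ma_i$. All factors of $\widehat D_M$ and $G$ lie in $[0,1]$, and $|x^{1/n}-1|\le|x-1|$ for $x\ge0$. Hence
$$|\widehat D_M-G|\le\sum_ia_i^{1/n}\,|N_{i,M}/\mu_i-1|.$$
If $\kappa\ge8$, use Lemma 2(3) and $a_i^{1/n}\le M^{-1/n}(1+\mu_i)^{1/n}$. Then apply (1) with $p=1/2$ and $s=1/2-1/n\ge\gamma$.

If $\kappa<8$, Lemma 2(4) bounds the mean of each term by
$$CM^{-1/2}\,\mathbb E\big[a_i^{1/n-1/2}\log^{1/2}(1/a_i)\big].$$
By Lemma 1, this expectation is at most $C_n$, since $1/2-1/n<\gamma$.

(2) *Sufficiency.* Lemma 2(2) and (1) give $\mathbb P(N_{i,M}=0)\le CM^{-\gamma}$. So all counts are positive except with probability at most $CnM^{-\gamma}$, which tends to zero. For $N\ge1$,
$$\Big|\log\frac N\mu\Big|\le\Big|\log\frac{N+1}{\mu+1}\Big|+2\log(1+2/\mu)+\mathbb I\{N<\mu/2\}.$$
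Take $N=N_{i,M}$ and $\mu=\mu_i$. By Lemma 2 and (1), the mean of the right-hand side tends to zero as $M\to\infty$, uniformly in $i$, $\Pi$ and $\nu$. When all counts are positive, $|\widehat D_M-G|\le n^{-1}\sum_i|\log(N_{i,M}/\mu_i)|$. The claim follows.

*Necessity.* In Example 1, $a_i\le1/(2M)$ with probability at least $cM^{-\gamma}$. In that case, $N_{i,M}=0$ with conditional probability at least $1/2$. By independence,
$$\mathbb P(\widehat D_M=0)\ge1-\exp(-cnM^{-\gamma}).$$
If $M_n/n^{(d+1)/2}$ does not tend to infinity, this is at least some $2\delta>0$ along a subsequence. Since $\mathbb E\log(1/G)\le C$, we have $G\ge e^{-C/\delta}$ with probability at least $1-\delta$. Along that subsequence, the error is at least $\delta e^{-C/\delta}$. ∎

### Proof of Theorem 3

Attach an infinite sequence of draws to each transition, so that all $Z_{ij}$, $p_{ij}$, $I_j$ and $T_j$ are defined. Since $p_{ij}$ is nonincreasing in $j$, we have $I_j=\{i:V_i\le p_{ij}\}$.

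Let $\mathcal F_i$ be generated by $X_0,\dots,X_i$ and by the draws and uniform variables of the first $i$ transitions. In this proof, write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_{i-1}]$. By the Markov property, Lemma 1 applies to $a_i$ under $\mathbb E_i$.

Let $\hat J\in\{0,\dots,J\}$ be the last completed round. Define
$$G_j=\exp\Big(\frac1n\sum_iZ_{ij}\Big),\qquad \varepsilon_j=\frac1n\sum_i(Z_{ij}-Z_{i,j-1})\Big(\frac{\mathbb I\{V_i\le p_{ij}\}}{p_{ij}}-1\Big).$$
Lemma 2(1) gives $Z_{ij}\le0$. At termination, $S=\log G_{\hat J}+\sum_{j\le\hat J}\varepsilon_j$. The map $x\mapsto\min\{1,e^x\}$ is 1-Lipschitz, so
$$|\widehat D-G|\le|G_{\hat J}-G|+\sum_{j=1}^J|\varepsilon_j|.\tag{9}$$

**Step 1: early stopping is rare.** Write $T_j=\sum_ib_{ij}$, where
$$b_{ij}=\sum_{l=1}^j2^l\,\mathbb I\{V_i\le p_{il}\}\le2^{j+1}.$$
Lemma 2(2) gives $\mathbb E(N_m+1)^{-1/2}\le C(1+ma)^{-1/2}$ at a point of depth $a$. By (1), for $j\le J$,
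$$\mathbb E_ib_{ij}\le C\lambda\sum_{l=1}^J2^{l/2}\,\mathbb E_i(1+2^la_i)^{-1/2}\le C\lambda\begin{cases}T^{1/2-\gamma}&\text{if }d\ge4,\\ \log^2T&\text{if }d\le3.\end{cases}$$
Choose $c_0$ so that this is at most $T/(4n)$. Since $e^x\le1+2x$ on $[0,1]$, we then have
$$\mathbb E_i\exp(b_{ij}/2^{j+1})\le\exp\big(T/(n2^{j+2})\big).$$

Let $W\ge0$ be $\mathcal F_i$-measurable, with $\mathbb E_iW\le v$ for a constant $v$. Use
$$\mathbb I\{T_j>T\}\le e^{-T/2^{j+1}}\prod_ke^{b_{kj}/2^{j+1}},$$
bound the $i$-th factor by $e$, and condition successively from $k=n$ down to $k=1$. This gives $\mathbb E[W;T_j>T]\le ev\,e^{-T/2^{j+2}}$. If $\hat J=j<J$, then $T_{j+1}>T$. Hence
$$\mathbb E[W;\hat J=j]\le ev\,e^{-T/2^{j+3}}.\tag{10}$$
This also holds for $j=J$, because $T<2^{J+1}$.

**Step 2: the truncation error.** We have $|G_j-G|\le\sum_iW_{ij}$, where $W_{ij}=|e^{Z_{ij}/n}-a_i^{1/n}|$. By the mean value theorem,
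$$W_{ij}\le\frac1n\max\{e^{Z_{ij}},a_i\}^{1/n}\,|Z_{ij}-\log a_i|.$$
Condition on $\mathcal F_{i-1}$ and $X_i$, and put $\mu=2^ja_i$. Lemma 2(3) gives
$$\|Z_{ij}-\log a_i\|_2\le C\omega(\mu)+\log(1+1/\mu)\le C\,\frac{\log(e+\mu+1/\mu)}{\sqrt{1+\mu}}.$$

In case (1), Jensen's inequality and Lemma 2(1) give
$$\big\|\max\{e^{Z_{ij}},a_i\}^{1/n}\big\|_2\le\big(2^{-j}(1+2\mu)\big)^{1/n}.$$
Here $n\ge100$ and $\gamma\le0.4$. The Cauchy–Schwarz inequality and (1) with $s=0.49$ yield $\mathbb E_iW_{ij}\le Cn^{-1}2^{-j(\gamma+1/n)}$.

In case (2), bound the maximum by one. Then (1) yields $\mathbb E_iW_{ij}\le Cn^{-1}2^{-j/2}\log^2T$.

Apply (10), sum over $i$ and $j$, and use $\sum_{j\le J}2^{-j\rho}e^{-T/2^{j+3}}\le CT^{-\rho}$. We obtain
$$\mathbb E|G_{\hat J}-G|\le\begin{cases}CT^{-\gamma-1/n}&\text{in case (1)},\\ CT^{-1/2}\log^2T&\text{in case (2)}.\end{cases}\tag{11}$$

**Step 3: the error from dropping transitions.** Given the path and all the draws, the summands of $\varepsilon_j$ are independent and centered. For $1\le q\le2$,
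$$\frac1{p_{ij}}-1\le\lambda^{-q}\big(2^j(N_{i,2^{j-1}}+1)\big)^{q/2}.$$
With $\mu=2^{j-1}a_i$, write
$$Z_{ij}-Z_{i,j-1}=\log\frac{N_{i,2^j}+1}{2\mu+1}-\log\frac{N_{i,2^{j-1}}+1}{\mu+1}+\log\frac{2\mu+1}{2\mu+2}.$$
Given the path, Lemma 2 yields $\|Z_{ij}-Z_{i,j-1}\|_4\le C\omega(\mu)$ and $\|N_{i,2^{j-1}}+1\|_2\le C(1+\mu)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\varepsilon_j^2\le\frac{C2^{jq/2}}{n\lambda^q}\ \max_i\ \mathbb E\,\frac{\log(e+2^ja_i)}{(1+2^ja_i)^{1-q/2}}.\tag{12}$$

In case (1), take $q=1$ or $q=1.1$. Both $1-q/2$ and $q/2$ exceed $\gamma$, so (1) and a geometric sum give
$$\sum_j\mathbb E|\varepsilon_j|\le C\Big(\frac{T^{q/2-\gamma}}{n\lambda^q}\Big)^{1/2}\le CT^{-\gamma}\Big(\frac n{T^\gamma}\Big)^{(q-1)/2}.$$
If $n>T^{\gamma/2}$, choose $q=1$ and note that $T^{-1/n}\ge c$. Otherwise, choose $q=1.1$. The last factor is then at most $T^{-\gamma/40}\le T^{-1/n}$, because $n\ge20(d+1)=40/\gamma$. In both situations, the sum is at most $CT^{-\gamma-1/n}$.

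In case (2), take $q=1$. Then (1) and (12) give $\mathbb E\varepsilon_j^2\le CT^{-1}\log^4T$, so the sum is at most $CT^{-1/2}\log^3T$. With (9) and (11), this proves the theorem.

The envelope was used only through Lemma 1. When $d=1$, every law with a density satisfies $\mathbb P(D_P(Y)\le t)=2t$ for $t\le1/2$. Lemma 1 then holds with $\gamma=1$, and the proof of (2) applies on $\mathcal K_{\rm ac}$. ∎

### Proof of Corollary 2

For the kernels in Step 3 of the proof of Theorem 1, we have $D_\infty(\Pi)=e^{\Phi(\theta)}$. The lower bound follows from (6) and (8).

For the upper bound, use the first $n=\lfloor T/2\rfloor$ observations as the path, and the others as the simulated draws of Algorithm 1. Theorem 3 gives $\mathbb E|\widehat D-G|\le CT^{-\gamma}$. The variables $\log a_i$ are i.i.d. with bounded variance, so $\mathbb E|G-D_\infty(\Pi)|\le CT^{-1/2}$. This is at most $CT^{-\gamma}$ because $d\ge4$. ∎
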